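# Causal Inference with Noncompliance and Arbitrarily Strong Interference in Take-up

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study an encouragement experiment on one population in which each unit's treatment may respond to the instruments of all units. No sparsity, decay or mean-field structure is imposed on these responses, so herding, tipping and rationing are allowed. Excluding individual defiers is then not enough to learn even the sign of the treatment effect. We introduce *collective monotonicity*, which excludes groups of defiers and follows from standard models of markets and network games. We prove that it is necessary and sufficient for a comparison inequality in which no interference is the least favorable case. From this we derive a local average treatment effect theorem for a single realization. If spillovers in the outcome have low complexity, the Wald estimator lies within $n^{-1/2}$, up to logarithms, of a convex average of direct effects whose weights do not depend on the outcomes. Under a restricted interference condition, the weights are explicit, the logarithms disappear, and the rate is optimal. That condition also admits a finite-sample test under arbitrary spillovers in the outcome.

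*Keywords:* group strategy-proofness, instrumental variables, local average treatment effect, monotonicity, network interference.

## 1 Introduction

The decision to take a treatment often depends on the decisions of others. People imitate their friends, compete for places, and face prices that respond to demand. The local average treatment effect (LATE) theorem of Imbens and Angrist (1994) excludes such interactions.

Hoshino and Yanagi (2024), henceforth HY, extend that theorem to a single network in two steps. Monotonicity and restricted interference give a causal meaning to a ratio of expectations over the random assignment. Sparsity and approximate neighborhood interference (ANI) then ensure that one assignment reveals these expectations. HY note that ANI excludes herding and social pressure. The difficulty is real: if a few instruments can redirect the whole population, sample averages need not approach their expectations.

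We ask what the Wald estimator measures when the second step is unavailable. The answer depends on how monotonicity is formulated. If it is imposed one unit at a time, no test can reliably detect even a large negative effect on a third of the population (Proposition 3.1). We impose it on groups: when several instruments change, at least one of the units concerned does not move against its own instrument. Without interference, this is the usual condition.

Our first result is that this condition holds exactly when every product moment of the data is bounded by its largest value in the classical model (Theorem 3.1). Our main result converts this inequality into a LATE theorem for the realized experiment, with ordered instruments and treatments (Theorem 3.2). The error bound does not depend on the strength or reach of interactions in take-up, and no network data are needed. The effects being averaged hold the treatments of all other units fixed.

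We then specialize to a condition used by HY, under which the instrument of a noncomplier changes nobody's treatment. Conditioning on all realized treatments produces a martingale. This gives explicit complier weights and optimal rates (Theorems 4.1 and 4.3). The same conditioning gives a finite-sample specification test from one network (Theorem 4.2).

Two limits should be stated. Our weights depend on the realized assignment, because a fixed complier average cannot generally be estimated here. Also, isolating direct effects requires limits on spillovers in the *outcome*. Without such limits we obtain a contrast of total effects. We therefore do not subsume HY's results for strong outcome spillovers on sparse networks.

**Related literature.** Kang and Imbens (2016), Imai, Jiang and Malani (2021), Vazquez-Bare (2023) and Nibbering and Oosterveen (2025) study noncompliance with interference within groups or among a few known peers. Owusu and Avila Márquez (2026) interpret the Wald *estimand* under arbitrary interference, and Bengtsson and Engström (2026) interpret two-stage least squares under capacity constraints. Our question concerns the statistic computed from one assignment.

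Existing theory for one population uses limited dependence (Sävje, Aronow and Hudgens, 2021; Leung, 2022; HY), graph limits (Li and Wager, 2022; Park and Wager, 2026), or a regular mean-field equilibrium (Munro, Kuang and Wager, 2025). Rosenbaum (2007) and Choi (2024) allow arbitrary interference by comparing with a world in which nobody is treated. Theorem 4.1(ii) uses their device for compliers, and its target resembles the decomposition of Sobel (2006).

Our conditions have counterparts elsewhere. Collective monotonicity is the $P_0$-function property of Moré and Rheinboldt (1973), and in the binary case it is weak group strategy-proofness. HY's condition is non-bossiness (Satterthwaite and Sonnenschein, 1981), and Lemma B.2 is a standard fact in that literature (see Pápai, 2000). The proof of Theorem 3.1 combines the packing bound of Shannon (1956) with the height function of Mirsky (1971). Lemma B.1 draws on minimax proofs of dense model theorems (Reingold et al., 2008), Maurey's sampling method, and information bounds for selection bias (Russo and Zou, 2016; Asadi, Abbe and Verdú, 2018).

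**Paper organization.** The model is in Section 2. Section 3 develops collective monotonicity and the LATE theorem. Section 4 covers inference and lower bounds. Proofs and lemmas are in Appendices A and B.

## 2 Model

There are $n\ge2$ units. Unit $i$ receives an instrument $Z_i$ from a finite set $\mathcal Z_i\subset\mathbb R$. Under the assignment $z$, it takes the treatment $D_i(z)\in\{0,\dots,J\}$. We call $D(\cdot)=(D_i(\cdot))_{i\le n}$ the *take-up rule*. The *binary case* is $\mathcal Z_i=\{0,1\}$ and $J=1$.

**Assumption 2.1 (Exclusion and boundedness).** Potential outcomes $Y_i(d)\in[0,1]$ depend only on the treatment vector $d\in\{0,\dots,J\}^n$.

We observe $Z$, $D=D(Z)$ and $Y=(Y_i(D))_{i\le n}$ once. The take-up rule and the potential outcomes are fixed and unknown. Any randomness in them that is independent of $Z$ is conditioned on.

**Example 2.1 (Markets and potential games).** Let $D(z)$ maximize
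$$\phi(d)+\sum_i v_i(d_i,z_i)$$
over a fixed feasible set, with ties broken arbitrarily. Each $v_i$ has strictly increasing differences, and $\phi$ is unrestricted. This covers competitive allocations with quasi-linear utility and randomized subsidies, efficient rationing, and potential maximizers in network games with interactions of either sign. Adding independent Gumbel variables to the values of $\phi$ covers logit and Ising models of take-up at every temperature.

**Example 2.2 (Contagion).** Let each best response $b_i(d_{-i},z_i)$ be nondecreasing in all arguments, and let $D(z)$ be the least equilibrium. One may instead always select the greatest equilibrium. A single instrument can trigger a cascade through the whole population.

**Example 2.3 (Herding).** Units decide in a fixed unknown order. Each treatment is nondecreasing in the unit's own instrument and otherwise depends only on its predecessors' instruments and treatments, in any way.

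**Example 2.4 (Unique equilibrium).** In the binary case, let $b_i(d_{-i},z_i)$ be nondecreasing in $z_i$ and arbitrary in $d_{-i}$. Suppose that for every $z$ there is exactly one pure equilibrium $D(z)$.

## 3 Identification

**Assumption 3.1 (Independence).** The $Z_i$ are independent, and each has a known law with support $\mathcal Z_i$.

Assumptions 2.1 and 3.1 are maintained throughout.

### 3.1 Intention-to-treat statistics and causal parameters of interest

Let $\varepsilon_i=e_i(Z_i)$ have mean zero, where $e_i$ is known and nondecreasing and $\max e_i-\min e_i\le\sigma$. For a binary instrument we write $p_i=\Pr(Z_i=1)$ and take $\varepsilon_i=(Z_i-p_i)/\{p_i(1-p_i)\}$. Define
$$\widehat{\mathrm{ADEY}}=\frac1n\sum_i\varepsilon_iY_i,\qquad \widehat{\mathrm{ADED}}=\frac1n\sum_i\varepsilon_iD_i .$$
Their ratio is the Wald estimator. The direct effect of the $j$th treatment step on unit $i$ is
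$$\tau_{ij}(d)=Y_i(j,d_{-i})-Y_i(j-1,d_{-i}),\qquad 1\le j\le J.$$
For nonnegative weights $w=(w_{ij})$, the *local average direct effect* is
$$\mathrm{LADE}(w)=\frac{\sum_{i,j}w_{ij}\tau_{ij}(D)}{\sum_{i,j}w_{ij}},$$
with the convention $0/0=0$.

Put $K_{ij}=\varepsilon_i\mathbf 1\{D_i\ge j\}$. Then
$$\widehat{\mathrm{ADEY}}=\frac1n\sum_i\varepsilon_iY_i(0,D_{-i})+\frac1n\sum_{i,j}K_{ij}\tau_{ij}(D),\qquad \widehat{\mathrm{ADED}}=\frac1n\sum_{i,j}K_{ij}.\tag{3.1}$$
The estimator thus weights the effects by $K_{ij}$, and with two-sided noncompliance many of these weights are negative. The classical argument replaces them by their expectations. With a binary instrument and no individual defiers, these are the complier probabilities
$$\mathbb EK_{ij}=\Pr\{D_i(1,Z_{-i})\ge j>D_i(0,Z_{-i})\}\tag{3.2}$$
that appear in Angrist and Imbens (1995) and HY. Without weak dependence this replacement can fail, and no other procedure repairs it.

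**Proposition 3.1.** Consider the binary case with $p_i=1/2$. Suppose a test rejects with probability at most $\alpha$ in every population with no individual defiers, no outcome spillovers, and nonnegative effects. Now draw the units independently, with equal probabilities, as always takers with $Y_i\equiv1$, never takers with $Y_i\equiv0$, or compliers with $Y_i(d)=1-d_i$. Against this alternative the test has power at most $2\alpha$.

The null populations satisfy HY's monotonicity and restricted interference assumptions, the latter because outcome spillovers are absent.

### 3.2 Collective monotonicity

**Assumption 3.2 (Collective monotonicity).** For every pair $z\ne z'$, some $i$ satisfies
$$z_i\ne z_i'\quad\text{and}\quad (z_i-z_i')\{D_i(z)-D_i(z')\}\ge0 .$$

Pairs that differ in one coordinate give individual monotonicity. Nothing is required of units whose instruments do not change. With a binary instrument, the assumption holds automatically under one-sided noncompliance.

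The next condition combines individual monotonicity with HY's condition (3.3), their third sufficient condition for restricted interference.

**Assumption 3.3 (Monotonicity and restricted interference).** The case is binary, and $D_i(1,z_{-i})\ge D_i(0,z_{-i})$ for all $i$ and $z_{-i}$. Whenever equality holds, changing $z_i$ leaves the entire vector $D(z)$ unchanged.

**Proposition 3.2.** Examples 2.1–2.3 satisfy Assumption 3.2. Example 2.4 satisfies Assumption 3.3, and Assumption 3.3 implies Assumption 3.2.

Let $\mathcal T_i$ be the set of nondecreasing maps from $\mathcal Z_i$ to $\{0,\dots,J\}$. These are the classical compliance types.

**Theorem 3.1.** Assumption 3.2 holds if and only if, for all nonnegative functions $g_1,\dots,g_n$,
$$\mathbb E\prod_{i=1}^n g_i(Z_i,D_i(Z))\le\prod_{i=1}^n\max_{t\in\mathcal T_i}\mathbb E\,g_i(Z_i,t(Z_i)).\tag{3.3}$$

The right side is the largest value that the left side takes over populations with no interference and no defiers. Worst-case Chernoff bounds for additive statistics therefore carry over from the classical model with the same constants.

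### 3.3 Local average direct effect

**Assumption 3.4 (Outcome spillovers).** There are $M$ fixed arrays $y^1,\dots,y^M\in[0,1]^{n\times(J+1)}$ such that, for each $d$, some $k$ satisfies
$$\frac1n\sum_i\max_{0\le j\le J}\big|Y_i(j,d_{-i})-y^k_{ij}\big|\le\delta .$$

The arrays need not be known. Without outcome spillovers, $M=1$ and $\delta=0$. If outcomes depend on own treatment and are Lipschitz in $q$ bounded population averages of treatments, a grid gives $M\le(n+1)^q$ and $\delta=O(1/n)$. The assumption places no restriction on take-up.

Write $\ell_n=(\lceil\log_4n\rceil+1)\sqrt{2\log(2n)}$, which is of order $(\log n)^{3/2}$.

**Theorem 3.2.** Suppose that Assumption 3.2 holds. Fix $h\ge1$ and put $r=6\sigma\ell_n\sqrt{h/n}$. There are functions $w_{ij}(Z)$ with $0\le w_{ij}\le\max\{K_{ij},0\}$, determined by $h$, the design, the scores $e_i$ and the take-up rule alone, with the following properties.

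(i) For every $j$ and every fixed $x\in[-1,1]^n$,
$$\Pr\Big\{\Big|\frac1n\sum_ix_i(K_{ij}-w_{ij})\Big|>r\Big\}\le2e^{-h}.$$

(ii) For every $j$, $\;n^{-1}\sum_i|\mathbb Ew_{ij}-\mathbb EK_{ij}|\le r$.

(iii) For any potential outcomes satisfying Assumption 3.4, with probability at least $1-6MJe^{-h}$,
$$\big|\widehat{\mathrm{ADEY}}-\mathrm{LADE}(w)\,\widehat{\mathrm{ADED}}\big|\le3J(r+\sigma\delta).$$

Take $h=\log(6MJ/\alpha)$, with $J$, $\sigma$ and $\alpha$ fixed. Outside an event of probability $\alpha$, whenever the observed first stage is bounded away from zero,
$$\Big|\frac{\widehat{\mathrm{ADEY}}}{\widehat{\mathrm{ADED}}}-\mathrm{LADE}(w)\Big|\lesssim(\log n)^{3/2}\sqrt{\frac{\log(2M)}{n}}+\delta .$$

Parts (i) and (ii) describe the population being averaged. By (i), its weighted total of any baseline covariate is estimable, as in Abadie (2003). By (ii) and (3.2), its expected weights approximately equal the usual complier probabilities.

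**Remark 3.1 (Why the weights are random).** Let $D_1=Z_1$, and divide the remaining units into groups 0 and 1. Group $Z_1$ complies, and the other group stays untreated. The first stage is strong and Assumption 3.3 holds. HY's parameter averages effects in both groups, but the treated outcomes of one group are never seen. That parameter has no uniformly consistent estimator.

## 4 Estimation and Finite-Sample Theory

### 4.1 Inference under collective monotonicity

Given bounds on $M$ and $\delta$, inverting Theorem 3.2(iii) gives a confidence set for $\mathrm{LADE}(w)$ that is valid at any instrument strength. Its constants are large. For hypotheses that bound the effects, Theorem 3.1 gives a test with no such loss.

**Corollary 4.1.** Suppose that Assumption 3.2 holds, there are no outcome spillovers, and $\tau_{ij}\le\beta$ for all $i,j$. For any fixed nondecreasing $\psi$ with $|\psi|\le1/\sigma$,
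$$\Pr\Big[\prod_i\{1+\varepsilon_i\psi(Y_i-\beta D_i)\}\ge1/\alpha\Big]\le\alpha .$$

Applying this to $1-Y_i$ tests lower bounds on the effects.

### 4.2 Inference under restricted interference

We now impose Assumption 3.3 and drop the index $j$. Let $C_i=D_i(1,Z_{-i})-D_i(0,Z_{-i})$ be HY's realized complier indicator, and define
$$w_i^*=\Pr(C_i=1\mid D,Z_1,\dots,Z_i).\tag{4.1}$$
Thus $w_i^*$ averages the compliance status of unit $i$ over assignments that produce exactly the observed treatments and outcomes. Any fixed ordering of the units may be used.

These weights satisfy $\mathbb E[w_i^*\mid D]=\mathbb E[C_i\mid D]$. Without outcome spillovers, the numerator and denominator of $\mathrm{LADE}(w^*)$ are therefore unbiased for those of HY's parameter. In Example 2.4, and when take-up has no spillovers, $w_i^*=C_i$ (Lemma B.3).

We measure outcome spillovers by
$$\rho_n=\mathbb E\max_d\Big|\frac1n\sum_i\varepsilon_im_i(d)\Big|,\qquad m_i(d)=(1-p_i)Y_i(1,d_{-i})+p_iY_i(0,d_{-i}).$$
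Also let $\theta_1$ and $\theta_0$ be the averages of the total effects $Y_i(D)-Y_i(\mathbf 0)$ with weights $w_i^*D_i/p_i$ and $w_i^*(1-D_i)/(1-p_i)$, respectively. They are the total effect on treated compliers and the spillover effect on untreated compliers.

**Theorem 4.1.** Suppose that Assumption 3.3 holds. For $h>0$, put $u=\sigma\sqrt{h/(2n)}$.

(i) With probability at least $1-7e^{-h}$,
$$\big|\widehat{\mathrm{ADEY}}-\mathrm{LADE}(w^*)\,\widehat{\mathrm{ADED}}\big|\le\rho_n+4u .$$

(ii) With probability at least $1-10e^{-h}$,
$$\big|\widehat{\mathrm{ADEY}}-(\theta_1-\theta_0)\,\widehat{\mathrm{ADED}}\big|\le5u .$$

With a strong first stage, part (ii) gives root-$n$ confidence sets with no bound on the strength or reach of either kind of spillover.

**Remark 4.1 (Networks).** Let $p_i=1/2$. Without outcome spillovers, $\rho_n\le2/\sqrt n$. Suppose instead that outcomes depend on own treatment and are $L$-Lipschitz in the share of treated neighbors in an unobserved $\Delta$-regular network. The contraction inequality (Ledoux and Talagrand, 1991, Theorem 4.12) gives
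$$\rho_n\le\frac2{\sqrt n}+\frac{2L}{n\Delta}\sum_k\mathbb E\Big|\sum_{i\sim k}\varepsilon_i\Big|\le\frac2{\sqrt n}+\frac{4L}{\sqrt\Delta}.$$
Any growth of the degree then gives consistency for the direct effect alone. Under the same Assumption 3.3, HY's parameter also includes effects transmitted through other units' treatments.

**Remark 4.2 (Other designs).** Suppose the actual assignment probabilities are at most $A$ times those of an independent design. Define the scores, the weights and $\rho_n$ from that independent design. The failure probabilities in Theorem 3.2, Corollary 4.1 and Theorem 4.1 then increase by a factor of at most $A$. For complete randomization, one may take $A=n+1$.

### 4.3 Testing the assumptions

Let $T(z;d,y)$ be any statistic that does not increase when a coordinate $z_i$ is replaced by $d_i$. With $Z'$ an independent copy of $Z$, define
$$\hat p=\Pr\{T(Z';D,Y)\ge T(Z;D,Y)\mid Z\}.$$
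This is computed by redrawing the instruments while holding treatments and outcomes fixed.

**Theorem 4.2.** Under Assumption 3.3, $\Pr(\hat p\le\alpha\mid D)\le\alpha$ for every $n$, with arbitrary outcome spillovers.

For example, one may take
$$T(z;d,y)=\max_{a\in\mathcal A(d,y)}\Big\{-\sum_ia_i(2d_i-1)e_i(z_i)\Big\}$$
for any finite family $\mathcal A(d,y)$ of nonnegative vectors. Indicators of own treatment and outcome give the inequalities tested by Kitagawa (2015). Functions of neighbors' treatments give those in HY's Appendix F. The family may be chosen after inspecting all treatments and outcomes.

### 4.4 Lower bounds

**Theorem 4.3.** Consider the binary case with $p_i=1/2$.

(i) Let $n$ be even and let $2\le k\le n/2$ be an integer. There are two distributions over populations that satisfy Assumption 3.3, satisfy Assumption 3.4 with $M=2^k$ and $\delta=0$, and have $\rho_n\le3\sqrt{k/n}$. In both, the compliers are always the first $n/2$ units. Under the first, all direct effects are zero. Under the second, the compliers' effects are independent Bernoulli variables with mean $\eta=\sqrt{k\log2/n}$. The two laws of $(Z,D,Y)$ are within total variation distance $2^{-k/2}$.

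(ii) There is a distribution over take-up rules satisfying Assumption 3.3 under which $\Pr(C_i=0\text{ for all }i)\ge1/4$. Yet $(Z,D)$ has exactly the law generated by independent, equally likely always takers, never takers and compliers.

By (i), no estimator uniformly improves on the orders $\rho_n+n^{-1/2}$ and $\sqrt{\log(2M)/n}$. By (ii), the share of realized compliers cannot be estimated consistently, so $w_i^*$ cannot generally be replaced by $C_i$. We do not know whether a logarithmic factor is needed in Theorem 3.2.

## Appendix A: Proofs

We use Hoeffding's lemma, the Azuma–Hoeffding and bounded differences inequalities, and the Gibbs formula $\log\mathbb E_Pe^f=\max_Q\{\mathbb E_Qf-\mathrm{KL}(Q\|P)\}$. All are in Boucheron, Lugosi and Massart (2013).

### A.1 Proof of Proposition 3.1

For $b\in\{0,1\}$, draw units independently from three equally likely types:

- compliers with $Y_i\equiv0$;
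- compliers with $Y_i\equiv1$;
- units with $Y_i(d)=d_i$ and $D_i(z)=b+\sum_{k\ne i}z_k \pmod 2$.

Every resulting population belongs to the null. On the event $E_b$ that $b+\sum_kZ_k$ is odd, the third type has $D_i=1-Z_i$. Given any $Z\in E_b$, the pairs $(D_i,Y_i)$ are then independent. They are uniform on $\{(1,0),(1,1),(0,0)\}$ if $Z_i=1$, and on $\{(0,0),(0,1),(1,1)\}$ if $Z_i=0$.

The alternative has the same conditional law. Under the alternative, therefore, $\Pr(\text{reject},E_b)\le\alpha$. Sum over $b$. ∎

### A.2 Proof of Proposition 3.2

Suppose that $z\ne z'$ violate Assumption 3.2, and write $d=D(z)$ and $d'=D(z')$. Then $(z_i-z_i')(d_i-d_i')<0$ whenever $z_i\ne z_i'$. In particular, $d\ne d'$.

In Example 2.1, adding the two optimality inequalities gives
$$\sum_i\{v_i(d_i,z_i)-v_i(d_i',z_i)-v_i(d_i,z_i')+v_i(d_i',z_i')\}\ge0 .$$
Terms with $z_i=z_i'$ vanish and all others are negative, a contradiction.

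In Example 2.2, let $y$ be the coordinatewise minimum of $d$ and $d'$. If $z_i\le z_i'$, then $b_i(y_{-i},z_i)\le\min\{d_i,d_i'\}=y_i$. If $z_i>z_i'$, then $d_i<d_i'$, so $b_i(y_{-i},z_i)\le d_i=y_i$. Iterating best responses at $z$ from $\mathbf 0$ therefore never exceeds $y$. The iteration reaches the least equilibrium, so $d\le y\le d'$. By symmetry $d=d'$, a contradiction. Reversing all orders handles the greatest equilibrium.

In Example 2.3, the earliest unit with $z_i\ne z_i'$ faces the same history under both assignments, so it cannot move against its instrument.

In Example 2.4, uniqueness gives
$$\{z:D(z)=d\}=\prod_i\{z_i:b_i(d_{-i},z_i)=d_i\}.\tag{A.1}$$
Each nonempty factor contains $d_i$, so Lemma B.2 gives Assumption 3.3.

Finally, under Assumption 3.3, a violating pair has $z_i'=d_i$ at every differing coordinate. Repeated use of Lemma B.2 gives $d'=d$, a contradiction. ∎

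### A.3 Proof of Theorem 3.1

*Sufficiency.* Give the point $(x,j)\in\mathcal Z_i\times\{0,\dots,J\}$ the mass $\mu_i(x,j)=\Pr(Z_i=x)g_i(x,j)$. Define the strict partial order
$$(x,j)\prec(x',j')\iff x<x'\text{ and }j\le j'.$$
Every chain lies on the graph of some $t\in\mathcal T_i$. Its mass is therefore at most $G_i=\max_t\mathbb Eg_i(Z_i,t(Z_i))$.

Let $H_i(a)$ be the largest mass of a chain whose top element is $a$, and put
$$I_i(a)=\big(H_i(a)-\mu_i(a),\,H_i(a)\big]\subset(0,G_i].$$
If $a\prec a'$, then $H_i(a')\ge H_i(a)+\mu_i(a')$, so $I_i(a)$ and $I_i(a')$ are disjoint.

Associate with each assignment $z$ the box $\prod_iI_i(z_i,D_i(z))$. Assumption 3.2 says that any two distinct assignments give comparable points in some coordinate. The boxes are thus pairwise disjoint. Their total volume is the left side of (3.3), and they all lie in a box of volume $\prod_iG_i$.

*Necessity.* Given a violating pair $z,z'$, set
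$$g_i(x,j)=\frac{\mathbf 1\big\{(x,j)\in\{(z_i,D_i(z)),(z_i',D_i(z'))\}\big\}}{\Pr(Z_i=x)} .$$
When the two points are distinct, no nondecreasing map passes through both. Hence the right side of (3.3) is one. The assignments $z$ and $z'$ each contribute one to the left side. ∎

### A.4 Proof of Theorem 3.2

Fix $j$ and $a\in[0,\infty)^n$. For $t\in\mathcal T_i$, the variable $\varepsilon_i\mathbf 1\{t(Z_i)\ge j\}/\sigma$ lies in an interval of length one. Its mean is nonnegative, because nondecreasing functions of $Z_i$ have nonnegative covariance. Hoeffding's lemma and Theorem 3.1 give
$$\mathbb E\exp\Big(-\sum_ia_iK_{ij}/\sigma\Big)\le\exp(\|a\|_2^2/8).$$
Apply Lemma B.1 to $V=(K_{ij}/\sigma)_{i\le n}$ and multiply the resulting weights by $\sigma$. This construction does not involve the outcomes. It yields
$$\mathbb E\exp\Big\{\frac{2h}{r}\cdot\frac1n\sum_ix_i(K_{ij}-w_{ij})\Big\}\le e^h\qquad\text{for all }x\in[-1,1]^n.$$
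Markov's inequality for $x$ and $-x$ proves (i). Jensen's inequality with $x_i=\operatorname{sign}\mathbb E(K_{ij}-w_{ij})$ proves (ii).

For (iii), apply (i), for every $j$, to $x_i=1$ and to each of the $M$ vectors $x_i=y^k_{ij}-y^k_{i,j-1}$. Hoeffding's inequality also gives $|n^{-1}\sum_i\varepsilon_iy^k_{i0}|\le r$ except with probability $2e^{-h}$. There are $J+MJ+M\le3MJ$ bounds, so all hold with probability at least $1-6MJe^{-h}$.

On that event, choose the array that approximates the outcomes at the realized $D$. Since $|\varepsilon_i|\le\sigma$ and $|K_{ij}-w_{ij}|\le\sigma$, (3.1) gives
$$\Big|\widehat{\mathrm{ADEY}}-\frac1n\sum_{i,j}w_{ij}\tau_{ij}(D)\Big|\le r+\sigma\delta+J(r+2\sigma\delta),\qquad\Big|\widehat{\mathrm{ADED}}-\frac1n\sum_{i,j}w_{ij}\Big|\le Jr .$$
As $|\mathrm{LADE}(w)|\le1$, the quantity in (iii) is at most $(2J+1)(r+\sigma\delta)$. ∎

### A.5 Proof of Corollary 4.1

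For $t\in\mathcal T_i$, the map $x\mapsto\psi(Y_i(t(x))-\beta t(x))$ is nonincreasing, so its covariance with $\varepsilon_i$ is nonpositive. Take $g_i(x,j)=1+e_i(x)\psi(Y_i(j)-\beta j)\ge0$. The right side of (3.3) is then at most one. Apply Markov's inequality. ∎

### A.6 Proof of Theorem 4.1

For functions $x_i(d)\in[-1,1]$, write $S(x)=n^{-1}\sum_i(1-w_i^*)\varepsilon_ix_i(D)$. For constants $c_i\in[0,1]$, write $U(c)=n^{-1}\sum_i\varepsilon_ic_i$. By Lemma B.3 and Hoeffding's inequality, each such sum exceeds $u$ in absolute value with probability at most $2e^{-h}$.

*Part (i).* Let $\kappa_i=\varepsilon_i(D_i-1+p_i)$, the weight of Abadie (2003). It equals one when $D_i=Z_i$, and $w_i^*=0$ otherwise. Hence $\kappa_i-w_i^*=(1-w_i^*)\kappa_i$. Also,
$$\varepsilon_iY_i=\kappa_i\tau_i(D)+\varepsilon_im_i(D),\qquad\varepsilon_iD_i=\kappa_i+\varepsilon_i(1-p_i).$$
With products taken coordinatewise, it follows that
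$$\widehat{\mathrm{ADEY}}-\frac1n\sum_iw_i^*\tau_i(D)=S\big((D-1+p)\tau\big)+\frac1n\sum_i\varepsilon_im_i(D),$$
$$\widehat{\mathrm{ADED}}-\frac1n\sum_iw_i^*=S(D-1+p)+U(1-p).$$
Changing one instrument changes $\max_d|n^{-1}\sum_i\varepsilon_im_i(d)|$ by at most $\sigma/n$. This maximum therefore exceeds $\rho_n+u$ with probability at most $e^{-h}$. Combine the four bounds and use $|\mathrm{LADE}(w^*)|\le1$.

*Part (ii).* Put $A_1=n^{-1}\sum_iw_i^*D_i/p_i$ and $A_0=n^{-1}\sum_iw_i^*(1-D_i)/(1-p_i)$. Since $w_i^*>0$ implies $D_i=Z_i$,
$$\widehat{\mathrm{ADEY}}=A_1\theta_1-A_0\theta_0+S(Y-Y(\mathbf 0))+U(Y(\mathbf 0)),$$
$$\widehat{\mathrm{ADED}}-A_1=S(D),\qquad\widehat{\mathrm{ADED}}-A_0=U(1)-S(1-D).$$
Bound the five sums by $u$ and use $|\theta_1|,|\theta_0|\le1$. ∎

### A.7 Proof of Theorem 4.2

Fix a value $d$ of $D$. This also fixes $y=Y(d)$. Order each coordinate so that $d_i$ is its larger value. By Lemma B.2, the set $R_d=\{z:D(z)=d\}$ is increasing.

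The function $p_d(z)=\Pr\{T(Z';d,y)\ge T(z;d,y)\}$ is nondecreasing, so $A=\{z:p_d(z)\le\alpha\}$ is decreasing. Moreover $\Pr(Z\in A)\le\alpha$, since $Z$ and $Z'$ have the same law. Under a product measure, an increasing and a decreasing event are nonpositively correlated (Harris, 1960). Thus $\Pr(Z\in A\mid Z\in R_d)\le\alpha$. ∎

### A.8 Proof of Theorem 4.3

*Part (i).* Put $m=n/2$. In both constructions, units $i\le m$ have $D_i=z_i$. The treatments of the next $k$ units are the binary digits of an index $I$ with $2^k$ values. All remaining units are untreated, and all units $i>m$ have outcome zero.

For the first distribution, draw independent fair bits $\xi_{si}$ for $s\le2^k$ and $i\le m$. Let $Y_i(d)=\xi_{si}$, where $s$ is the index encoded in $d$. No outcome depends on own treatment. Define
$$x^s_i(z)=(2z_i-1)(2\xi_{si}-1),\qquad\Lambda(x)=\prod_{i\le m}(1+\eta x_i).$$
Before the experiment, for each $(z_1,\dots,z_m)$, choose $I=s$ with probability proportional to $\Lambda(x^s(z))$, as in importance resampling.

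Assumption 3.3 holds because the instruments of units $i>m$ affect nothing. There are at most $2^k$ outcome vectors, which gives Assumption 3.4. The maximal inequality for sub-Gaussian variables gives $\rho_n\le2\sqrt{(k+1)\log2/n}\le3\sqrt{k/n}$.

Given $Z$, the vectors $x^s$ are independent and uniform on $\{-1,1\}^m$. By symmetry, $I$ is uniform and independent of $x^I$. By Jensen's inequality, the density of $x^I$ relative to the uniform law is
$$2^k\,\mathbb E\frac{\Lambda(x)}{\Lambda(x)+\sum_{s\ge2}\Lambda(x^s)}\ge\frac{2^k\Lambda(x)}{\Lambda(x)+2^k-1}\ge\Lambda(x)-2^{-k}\Lambda(x)^2 .$$
Its total variation distance from the density $\Lambda$ is at most $2^{-k}(1+\eta^2)^m\le2^{-k/2}$.

For the second distribution, let $I$ be uniform and constant in $z$. Independently for each $i\le m$, set $Y_i(d)=d_i$ with probability $\eta$, and otherwise let $Y_i$ be a constant fair bit. There is no interference, so $\rho_n\le2/\sqrt n$. Given $(Z,I)$, the vector $((2Z_i-1)(2Y_i-1))_{i\le m}$ has density exactly $\Lambda$. Together with $(Z,I)$, it determines the data.

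*Part (ii).* We use the exponential-race representation of logit choice. Let $q(d\mid z)=3^{-n}2^{\#\{i:d_i=z_i\}}$. Draw independent standard exponential variables $E_d$, and let $D(z)$ minimize $E_d/q(d\mid z)$. Minimizers are almost surely unique.

Moving $z_i$ to $D_i(z)$ halves the winning value and at most halves any other. The winner is unchanged, so Lemma B.2 gives Assumption 3.3. For each $z$, the winner has law $q(\cdot\mid z)$. This is the stated classical law, under which $D_i=z_i$ independently with probability $2/3$.

Let $T_1<T_2$ be the two smallest values at $Z$. Changing one instrument multiplies each value by $2$ or $1/2$. If $T_2>4T_1$, no such change alters $D$, and all $C_i$ vanish. The variable $T_1$ is standard exponential. Given $T_1$ and the winner, $T_2-T_1$ is exponential with rate at most one. Hence $\Pr(T_2>4T_1)\ge\mathbb Ee^{-3T_1}=1/4$. ∎

## Appendix B: Lemmas

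### B.1 Lemma for Theorem 3.2

The hypothesis below controls only lower tails, and only in nonnegative directions. The conclusion is that subtracting one nonnegative random vector leaves a remainder that is concentrated in every fixed direction.

**Lemma B.1.** Let $Z$ have law $P$ with finite support, and let $V(Z)\in[-1,1]^n$ satisfy
$$\mathbb E e^{-\langle a,V\rangle}\le e^{\|a\|_2^2/8}\qquad\text{for all }a\in[0,\infty)^n.\tag{B.1}$$
Put $B=\ell_n\sqrt n$. For each $h\ge1$ there is a function $w(Z)$ with $0\le w_i\le V_i^+$ such that
$$\mathbb E\exp\Big\{\frac{\sqrt h}{3B}\langle x,V-w\rangle\Big\}\le e^h\qquad\text{for all }x\in[-1,1]^n .$$

*Proof.* **Step 1: duality.** Put $\lambda=\sqrt h/(3B)$. By convexity in $x$, it suffices to consider $x\in\{-1,1\}^n$. The admissible functions $w$ form a compact convex set, and $\log\mathbb Ee^{\lambda\langle x,V-w\rangle}$ is convex in $w$.

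Apply the minimax theorem, then the Gibbs formula, and then the minimax theorem again:
$$\min_w\max_x\log\mathbb Ee^{\lambda\langle x,V-w\rangle}=\max_{\pi,(Q_x)}\min_w\sum_x\pi(x)\big\{\lambda\mathbb E_{Q_x}\langle x,V-w\rangle-\mathrm{KL}(Q_x\|P)\big\}.$$
Here $\pi$ is a law on $\{-1,1\}^n$, and each $Q_x$ is a law on the support of $P$. The second exchange is made for fixed $\pi$. It is valid because the expression is continuous, affine in $w$ and concave in $(Q_x)$.

Fix $\pi$ and $(Q_x)$. For the rest of the proof, expectations refer to $X\sim\pi$ and $Z\mid X\sim Q_X$. Write $H=\mathbb E\,\mathrm{KL}(Q_X\|P)$. We must show that
$$\min_w\mathbb E\langle X,V-w\rangle\le3B(h+H)/\sqrt h.\tag{B.2}$$
Let $f(z)=-\mathbb E[X\mid Z=z]$, with $f(z)=0$ on null values of $z$. Choose $w_i=V_i^+$ where $f_i<0$, and $w_i=0$ elsewhere. A coordinate with $f_i<0$ contributes $f_i(V_i^+-V_i)\le0$. Hence
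$$\mathbb E\langle X,V-w\rangle\le-\mathbb E\langle f^+,V\rangle.\tag{B.3}$$

**Step 2: approximation by nonnegative increments.** Given $Z$, draw $X^1,X^2,\dots$ independently from the conditional law of $X$. Put $L=\lceil\log_4n\rceil$, $\gamma=\sqrt{2\log(2n)}$ and $s_l=\gamma2^{-l}$, so that $B=(L+1)\gamma\sqrt n$.

Starting from $g^{-1}=0$, define for $l=0,\dots,L$
$$\hat f^{\,l}=-4^{-l}\sum_{k\le4^l}X^k,\qquad a_i^l=\min\big\{(\hat f_i^{\,l}-s_l-g_i^{l-1})^+,\,4s_l\big\},\qquad g^l=g^{l-1}+a^l .$$
The vector $a^l$ is nonnegative, depends only on $X^1,\dots,X^{4^l}$, and satisfies $\|a^l\|_2\le4s_l\sqrt n$. Also $0\le g_i^l\le1$.

Fix $i$. By Hoeffding's inequality given $Z$, we have $|\hat f_i^{\,l}-f_i|\le s_l$ for all $0\le l\le L$, except with probability $(L+1)/n$. On this event,
$$f_i^+-2s_l\le g_i^l\le f_i^+\qquad(-1\le l\le L).$$
This is clear for $l=-1$. If it holds at $l-1$, then
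$$(\hat f_i^{\,l}-s_l-g_i^{l-1})^+\le f_i^+-g_i^{l-1}\le2s_{l-1}=4s_l .$$
The truncation is thus inactive and $g_i^l=\max\{g_i^{l-1},\hat f_i^{\,l}-s_l\}$, which proves the claim at $l$.

Since $|V_i|\le1$, $2^L\ge\sqrt n$, $L\ge1$ and $\gamma\sqrt n\ge2$, we conclude that
$$\mathbb E|\langle f^+-g^L,V\rangle|\le2ns_L+L+1\le\tfrac32B.\tag{B.4}$$

**Step 3: the cost of one increment.** Apply the Gibbs formula and (B.1) to positive multiples of $a$, and optimize over the multiple. For any law $Q$ on the support of $P$ and any fixed $a\ge0$, this gives
$$-\mathbb E_Q\langle a,V\rangle\le\|a\|_2\sqrt{\mathrm{KL}(Q\|P)/2}.\tag{B.5}$$
Let $\bar Q$ be the marginal law of $Z$, and let $Q^{(k)}$ be its law given $X^1,\dots,X^k$. Write $I$ for mutual information. Conditional independence gives $I(Z;X^1,\dots,X^k)\le kI(Z;X)$. Since $H=\mathrm{KL}(\bar Q\|P)+I(Z;X)$,
$$\mathbb E\,\mathrm{KL}(Q^{(k)}\|P)=\mathrm{KL}(\bar Q\|P)+I(Z;X^1,\dots,X^k)\le kH .$$
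Apply (B.5) conditionally on the first $4^l$ draws, and then use Jensen's inequality:
$$-\mathbb E\langle a^l,V\rangle\le4s_l\sqrt n\sqrt{4^lH/2}\le3\gamma\sqrt{nH}.$$

Summing over $l$ and adding (B.4) bounds the right side of (B.3) by $B(3/2+3\sqrt H)$. Finally, $h\ge1$ and $2\sqrt H\le\sqrt h+H/\sqrt h$ give (B.2). ∎

### B.2 Lemmas for Theorems 4.1–4.3

**Lemma B.2.** In the binary case, Assumption 3.3 holds if and only if replacing any coordinate $z_i$ by $D_i(z)$ always leaves $D(z)$ unchanged.

*Proof.* Suppose that Assumption 3.3 holds and $z_i\ne D_i(z)$. By monotonicity, the replacement leaves $D_i$ unchanged, and hence leaves $D$ unchanged.

Conversely, suppose the replacement property holds. If $D_i(0,z_{-i})=1$, it gives $D_i(1,z_{-i})=1$, which is monotonicity. If both values equal $d_i$, apply the property at $z_i=1-d_i$ to see that the two treatment vectors agree. ∎

**Lemma B.3.** Suppose that Assumption 3.3 holds. Then $w_i^*=0$ whenever $D_i\ne Z_i$. For any functions $x_i(d)\in[-1,1]$ and any $h>0$,
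$$\Pr\Big\{\Big|\frac1n\sum_i(1-w_i^*)\varepsilon_ix_i(D)\Big|>\sigma\sqrt{\frac h{2n}}\;\Big|\;D\Big\}\le2e^{-h}.$$
If every set $\{z:D(z)=d\}$ is a product set, as in (A.1), then $w_i^*=C_i$.

*Proof.* The first claim holds because $C_i=1$ implies $D_i=Z_i$.

The event $\{C_i=0\}$ depends only on $Z_{-i}$. On this event, $D$ also depends only on $Z_{-i}$. Independence therefore gives $\mathbb E[\varepsilon_i(1-C_i)g(D,Z_{-i})]=0$ for every function $g$.

Let $\mathcal F_i$ be generated by $(D,Z_1,\dots,Z_i)$. Since $(1-w_i^*)\varepsilon_i=\mathbb E[(1-C_i)\varepsilon_i\mid\mathcal F_i]$, the summands are martingale differences for this filtration. Given $D$, each lies in a fixed interval of length at most $\sigma$. The Azuma–Hoeffding inequality gives the bound.

Finally, suppose that $\{z:D(z)=d\}$ is a product set. On that set, $C_i=0$ exactly when its $i$th factor is $\{0,1\}$. Thus $C_i$ is a function of $D$, and $w_i^*=C_i$. ∎

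## References

Abadie, A. (2003). Semiparametric instrumental variable estimation of treatment response models. *Journal of Econometrics* 113.

Angrist, J. D. and G. W. Imbens (1995). Two-stage least squares estimation of average causal effects in models with variable treatment intensity. *JASA* 90.

Asadi, A., E. Abbe and S. Verdú (2018). Chaining mutual information and tightening generalization bounds. *NeurIPS*.

Bengtsson, N. and P. Engström (2026). The cascade identity: 2SLS as a policy parameter in capacity-constrained settings. arXiv:2603.21917.

Boucheron, S., G. Lugosi and P. Massart (2013). *Concentration Inequalities*. Oxford University Press.

Choi, D. (2024). New estimands for experiments with strong interference. *JASA* 119.

Harris, T. E. (1960). A lower bound for the critical probability in a certain percolation process. *Proceedings of the Cambridge Philosophical Society* 56.

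Hoshino, T. and T. Yanagi (2024). Causal inference with noncompliance and unknown interference. *JASA* 119. arXiv:2108.07455.

Imai, K., Z. Jiang and A. Malani (2021). Causal inference with interference and noncompliance in two-stage randomized experiments. *JASA* 116.

Imbens, G. W. and J. D. Angrist (1994). Identification and estimation of local average treatment effects. *Econometrica* 62.

Kang, H. and G. Imbens (2016). Peer encouragement designs in causal inference with partial interference and identification of local average network effects. arXiv:1609.04464.

Kitagawa, T. (2015). A test for instrument validity. *Econometrica* 83.

Ledoux, M. and M. Talagrand (1991). *Probability in Banach Spaces*. Springer.

Leung, M. P. (2022). Causal inference under approximate neighborhood interference. *Econometrica* 90.

Li, S. and S. Wager (2022). Random graph asymptotics for treatment effect estimation under network interference. *Annals of Statistics* 50.

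Mirsky, L. (1971). A dual of Dilworth's decomposition theorem. *American Mathematical Monthly* 78.

Moré, J. and W. Rheinboldt (1973). On P- and S-functions and related classes of n-dimensional nonlinear mappings. *Linear Algebra and its Applications* 6.

Munro, E., X. Kuang and S. Wager (2025). Treatment effects in market equilibrium. *American Economic Review* 115.

Nibbering, D. and M. Oosterveen (2025). Policy-relevant causal effect estimation using instrumental variables with interference. arXiv:2509.12538.

Owusu, J. and M. Avila Márquez (2026). Causal identification under interference: The role of treatment assignment independence. arXiv:2604.22532.

Pápai, S. (2000). Strategyproof assignment by hierarchical exchange. *Econometrica* 68.

Park, B. and S. Wager (2026). Treatment effect estimation under convergent network interference. arXiv:2603.25032.

Reingold, O., L. Trevisan, M. Tulsiani and S. Vadhan (2008). Dense subsets of pseudorandom sets. *FOCS*.

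Rosenbaum, P. R. (2007). Interference between units in randomized experiments. *JASA* 102.

Russo, D. and J. Zou (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.

Satterthwaite, M. A. and H. Sonnenschein (1981). Strategy-proof allocation mechanisms at differentiable points. *Review of Economic Studies* 48.

Sävje, F., P. M. Aronow and M. G. Hudgens (2021). Average treatment effects in the presence of unknown interference. *Annals of Statistics* 49.

Shannon, C. E. (1956). The zero error capacity of a noisy channel. *IRE Transactions on Information Theory* 2.

Sobel, M. E. (2006). What do randomized studies of housing mobility demonstrate? *JASA* 101.

Vazquez-Bare, G. (2023). Causal spillover effects using instrumental variables. *JASA* 118.
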